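# A short proof of strong convergence of an inertial viscosity method for split generalized mixed equilibrium and hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Batra, Chugh, Sajid, Gupta and Kumar for an inertial viscosity method in real Hilbert spaces. We keep their three convergence conditions, including the little-o condition on the hierarchical step. We also state two nondegeneracy conditions on the parameters. The original proof uses stronger forms of both, although the printed statement omits them, and scalar examples show that neither can be deleted. Our proof treats the inertial and hierarchical steps as summable errors and controls the equilibrium and fixed point constraints by a single inequality. The hierarchical problem is examined only after norm convergence is known. No assumption on successive differences of the parameters is needed.

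**Keywords:** viscosity approximation; equilibrium problem; hierarchical fixed point; forward–backward step; strong convergence

**Mathematics Subject Classification:** 47H09, 47H10, 47J25

## 1. Introduction

Let $Q$ be a nonempty closed convex set in a real Hilbert space. A bifunction $F$, a mapping $g$ and a function $\psi$ determine the *generalized mixed equilibrium problem* [2, 3], which asks for $\xi\in Q$ with $\psi(\xi)<+\infty$ and

$$F(\xi,z)+\langle g\xi,z-\xi\rangle+\psi(z)-\psi(\xi)\ge0\quad\text{for all }z\in Q.\tag{1.1}$$

We write $GMEP(F,g,\psi,Q)$ for its solution set. Two such problems, posed in Hilbert spaces $H_1,H_2$ and coupled by a bounded linear operator $D:H_1\to H_2$, form the *split* problem, with solution set

$$\Theta=\{\xi\in GMEP(F_1,g_1,\psi_1,Q_1):\ D\xi\in GMEP(F_2,g_2,\psi_2,Q_2)\}.\tag{1.2}$$

Let $C$ be the set of common fixed points in $Q_1$ of strict pseudocontractions $U_1,\dots,U_N$. The *hierarchical fixed point problem* [4] for a nonexpansive mapping $U$ has solution set

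$$\Omega=\{\xi\in C:\ \langle\xi-U\xi,\xi-z\rangle\le0\ \text{ for all }z\in C\}.\tag{1.3}$$

For nonexpansive $S_1,\dots,S_M$ and weights $\eta_{n,j}\in(0,1]$, the $K$-mapping of Kangtunyakarn and Suantai [5] is given by

$$T_{n,0}=I,\qquad T_{n,j}=\big((1-\eta_{n,j})I+\eta_{n,j}S_j\big)T_{n,j-1},\qquad K_n=T_{n,M}.\tag{1.4}$$

The aim is to approximate a point of

$$\Gamma=E\cap\Omega,\qquad\text{where}\quad E=\Theta\cap\bigcap_{j=1}^M\operatorname{Fix}(S_j).\tag{1.5}$$

Viscosity approximation is due to Moudafi [6]. In 2006, Marino and Xu [7] added a strongly positive operator to it. In 2007, Moudafi [8] treated hierarchical problems by a Krasnosel'skii–Mann scheme with summable weights and a little-o condition on the iterates. Kazmi et al. [9], Kim and Majee [10], and Chuasuk and Kaewcharoen [11] combined such schemes with split equilibrium problems.

In 2024, Batra et al. [1, Theorem 3.3] stated a strong convergence theorem for problem (1.5). Their proof, the only one we know, is written for $N=2$ and occupies ten claims and about ninety numbered formulas. It draws on eleven quoted lemmas, among them Suzuki's lemma [12], Opial's condition, the demiclosedness principle, and results on $K$-mappings and graph convergence.

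Shorter techniques are known for related iterations. Maingé [13] and Saejung and Yotkaew [14] showed that it suffices to examine indices at which the distance to the solution fails to drop. Aoyama and Kohsaka [15] proved an abstract viscosity theorem for sequences of quasinonexpansive mappings. Aoyama [16] simplified a Halpern-type theorem by regarding a term with summable weights as an error. Recently, Sulaver [17] used descent estimates to remove variation conditions from a viscosity method for equilibrium and fixed point problems without a hierarchical step.

Using these ideas, but none of these results, we give a direct proof of the theorem of [1].

**Remark 1.1.** The simplification has four sources.

1) The hypotheses make the hierarchical step a summable error. We therefore prove norm convergence to a point of the larger set $E$ first. Membership in $\Omega$ then follows by taking limits, with no graph convergence.

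2) The equilibrium steps, the factors of $K_n$ and the projected pseudocontractive steps are all forward–backward steps. The single inequality (2.5) gives both their descent estimates and the location of weak limits. We never compare resolvents with different parameters, form a limiting mapping, or compute the fixed point set of a composition.

3) One argument by contradiction gives the decisive recursion for all large $n$. It replaces the comparison of successive iterations in [1], and it avoids the case distinction and last-increase indices of [13, 17].

4) Several hypotheses of [1] become unnecessary. These are the conditions on successive differences of $r_n,\varphi_n,\kappa_n^i$, the convergence and bounded variation of $\eta_{n,j}$, the upper semicontinuity of $F_2$, and the bound $\bar\gamma/\nu<\gamma+1/\nu$.

The statement printed in [1] omits some parameter restrictions that its proof uses, and it is false without them. We state weaker restrictions, (R1) and (R2) below, and prove the full conclusion under them.

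Section 2 contains the one lemma we need, and Section 3 proves the theorem. Section 4 checks the hypotheses in a compressed sensing model. Section 5 shows that neither (R1) nor (R2) can be deleted.

## 2. Preliminaries

Let $Q\subset X$ be nonempty closed convex subsets of a real Hilbert space $H$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use the identity

$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2\tag{2.1}$$

and the characterization of the metric projection: for $y\in Q$,

$$y=P_Qx\iff\langle x-y,z-y\rangle\le0\ \text{ for all }z\in Q.\tag{2.2}$$

We also use Banach's contraction principle and three textbook facts [18]: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and convex lower semicontinuous functions are weakly lower semicontinuous.

**Definition 2.1.** A mapping $g:X\to H$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism), where $\alpha>0$, if

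$$\langle gx-gz,x-z\rangle\ge\alpha\|gx-gz\|^2\quad\text{for all }x,z\in X.$$

A mapping $S:X\to X$ is *$\mu$-strictly pseudocontractive*, where $0\le\mu<1$, if

$$\|Sx-Sz\|^2\le\|x-z\|^2+\mu\|(I-S)x-(I-S)z\|^2\quad\text{for all }x,z\in X.$$

It is *nonexpansive* if this holds with $\mu=0$.

An ism mapping is monotone and Lipschitz continuous. Expanding the square shows that $S$ is $\mu$-strictly pseudocontractive exactly when $I-S$ is $\frac{1-\mu}2$-ism.

**Assumption 1.** The mapping $g:X\to H$ is $\alpha$-ism. The function $\psi:Q\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. For all $x,y,z\in Q$, the bifunction $F:Q\times Q\to\mathbb R$ satisfies:

1) $F(x,y)+F(y,x)\le0$;
2) $F(x,x)\ge0$;
3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put $Q'=\{z\in Q:\psi(z)<+\infty\}$. For $x\in X$ and $r>0$, the *forward–backward step* $y=J_rx$ is defined by $y\in Q'$ and

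$$F(y,z)+\psi(z)-\psi(y)+\langle gx,z-y\rangle+\frac1r\langle y-x,z-y\rangle\ge0\quad\text{for all }z\in Q.\tag{2.3}$$

This is the point written $T_r^F(I-rg)x$ in [1, (3.22)]. We use no property of it other than (2.3).

The facts in the next lemma are classical (see [2, 18]), and (2.4) is Minty's reformulation [19]. We prove them together.

**Lemma 2.2.** *Let Assumption 1 hold and put $Z=GMEP(F,g,\psi,Q)$.*

*(a) $Z$ is closed and convex.*

*(b) If $y=J_rx$ and $z\in Z$, then $\|y-z\|^2\le\|x-z\|^2-\big(1-\frac r{2\alpha}\big)\|x-y\|^2$.*

*(c) If $y_n=J_{r_n}x_n$, $\liminf r_n>0$, $x_n-y_n\to0$ and $x_n\rightharpoonup q$, then $q\in Z$.*

*Proof.* For $z\in Q'$ and $y\in Q$, put

$$G(z,y)=F(z,y)+\psi(y)-\psi(z)+\langle gz,y-z\rangle.$$

Then $G(z,z)=0$, and $G(z,\cdot)$ is convex and lower semicontinuous. We first show that

$$Z=\{q\in Q:\ G(z,q)\le0\ \text{ for all }z\in Q'\}.\tag{2.4}$$

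If $q\in Z$, monotonicity of $F$ and $g$ gives $G(z,q)\le-G(q,z)\le0$. Conversely, let $q$ belong to the right side. Then $q\in Q'$. For $z\in Q'$ and $z_t=tz+(1-t)q$ with $0<t<1$,

$$0=G(z_t,z_t)\le tG(z_t,z)+(1-t)G(z_t,q)\le tG(z_t,z).$$

By Assumption 1 and the continuity of $g$, we get $G(q,z)\ge\limsup_{t\downarrow0}G(z_t,z)\ge0$. This proves (2.4), and (a) follows.

Now let $y=J_rx$ and $z\in Q'$. By (2.3) and the monotonicity of $F$,

$$G(z,y)\le\langle gx-gz,z-y\rangle+\frac1r\langle y-x,z-y\rangle.$$

The first term on the right is at most $-\alpha\|gx-gz\|^2+\|gx-gz\|\,\|x-y\|$, which is at most $\frac1{4\alpha}\|x-y\|^2$. Hence

$$G(z,y)\le\frac1{4\alpha}\|x-y\|^2+\frac1r\langle y-x,z-y\rangle.\tag{2.5}$$

If $z\in Z$, the left side is nonnegative. Since $2\langle y-x,z-y\rangle=\|x-z\|^2-\|x-y\|^2-\|y-z\|^2$, this gives (b).

In (c) we have $y_n\rightharpoonup q\in Q$, and (2.5) gives $G(z,q)\le\liminf G(z,y_n)\le0$ for every $z\in Q'$. So $q\in Z$ by (2.4). □

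**Remark 2.3.** Let $S:X\to X$ be $\mu$-strictly pseudocontractive with $S(Q)\subset Q$. Take $F=0$, $\psi=0$ and $g=I-S$. Then Lemma 2.2 applies with

$$2\alpha=1-\mu,\qquad J_r=P_Q\big((1-r)I+rS\big),\qquad Z=Q\cap\operatorname{Fix}(S).$$

The formula for $J_r$ is (2.2), and the formula for $Z$ follows by testing (1.1) with $z=S\xi$. If $Q=X$ and $r\le1$, the projection can be omitted.

## 3. Main result

For $k=1,2$, let $Q_k\subset X_k\subset H_k$ be nonempty closed convex sets. The setting of [1] is $X_k=Q_k$. We fix the following data.

- The triple $(F_k,\psi_k,g_k)$ satisfies Assumption 1 on $Q_k\subset X_k$, with constant $\alpha_k$.
- The operator $D:H_1\to H_2$ is bounded and linear, $\delta>0$, and $\delta\|D\|^2<1$.
- The mappings $U,S_1,\dots,S_M:X_1\to X_1$ are nonexpansive, and $h:X_1\to X_1$ is a $\nu$-contraction.
- For $1\le i\le N$, the mapping $U_i:X_1\to X_1$ is $\mu_i$-strictly pseudocontractive, and $U_i(Q_1)\subset Q_1$.
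- The operator $A$ on $H_1$ is bounded, linear and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. The constant $\gamma>0$ satisfies $\beta:=\bar\gamma-\gamma\nu>0$.

Let $J_r^k$ denote the step (2.3) for $(F_k,\psi_k,g_k)$.

**Algorithm 3.1** (Batra et al. [1]). Take $\varphi_n,\sigma_n,\kappa_n^i,\omega_n,\rho_n\in(0,1)$, $\zeta_n^i\in[\mu_i,1)$, $\eta_{n,j}\in(0,1]$, $\tau\in[0,1)$, $\lambda_n\ge0$ and $0<r_n\le2\min\{\alpha_1,\alpha_2\}$, with

$$\sum\lambda_n<+\infty,\qquad\sum\sigma_n<+\infty,\qquad\liminf r_n>0.$$

Start from $\chi_0,\chi_1\in Q_1$ and repeat the following steps for $n\ge1$.

*Step 1.* Choose $\tau_n\in[0,\tau]$ with $\tau_n\|\chi_n-\chi_{n-1}\|\le\lambda_n$, and set

$$\begin{aligned}w_n&=\chi_n+\tau_n(\chi_n-\chi_{n-1}),&y_n&=J^1_{r_n}w_n,\\ l_n&=J^2_{r_n}(Dy_n),&u_n&=y_n-\delta D^*(Dy_n-l_n).\end{aligned}\tag{3.1}$$

*Step 2.* With $U_i^n=(1-\kappa_n^i)I+\kappa_n^iP_{Q_1}\big(\zeta_n^iI+(1-\zeta_n^i)U_i\big)$, set

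$$t_n=(1-\varphi_n)u_n+\varphi_n\big[\sigma_nUu_n+(1-\sigma_n)U_N^n\cdots U_1^nu_n\big].\tag{3.2}$$

*Step 3.* With $K_n$ as in (1.4), set

$$\chi_{n+1}=\omega_n\gamma h(K_n\chi_n)+\rho_n\chi_n+[(1-\rho_n)I-\omega_nA]K_nt_n.\tag{3.3}$$

**Remark 3.2.** As in [1], the theorem concerns an infinite run in which every step is defined. In particular, $\chi_n,w_n,u_n\in X_1$ and $Dy_n\in X_2$. These inclusions are automatic when $X_k=H_k$, which is why we allow domains larger than $Q_k$. We read the constant $L$ of [1] as $\|D\|^2$, the spectral radius of $D^*D$, in accordance with its use in [1, (3.14)].

**Theorem 3.3.** *Let $\Gamma\ne\emptyset$, and let $\{\chi_n\}$ be generated by Algorithm 3.1. Assume the three conditions of* [1, Theorem 3.3]:

(C1) *$\omega_n\to0$ and $\sum\omega_n=+\infty$;*

(C2) *$0<\liminf\rho_n\le\limsup\rho_n<1$;*

(C3) *$\|t_n-u_n\|/(\sigma_n\varphi_n)\to0$.*

*Assume also that the parameters are nondegenerate in the following sense:*

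(R1) *$\liminf_n\eta_{n,j}>0$ for every $j$, and at most one of the $M+1$ numbers $\limsup_n\frac{r_n}{2\alpha_1}$, $\limsup_n\eta_{n,1},\dots,\limsup_n\eta_{n,M}$ equals $1$;*

(R2) *along some subsequence, all the numbers $\theta_n^i:=\kappa_n^i\frac{1-\zeta_n^i}{1-\mu_i}$, $1\le i\le N$, stay in a compact subset of $(0,1)$.*

*Then $P_\Gamma(I+\gamma h-A)$ has exactly one fixed point $\varrho$, and $\chi_n\to\varrho$.*

**Remark 3.4.** Conditions (R1) and (R2) follow from restrictions used in the original proof.

- Claim 6 of [1] applies [1, Lemma 2.16], which requires $\lim_n\eta_{n,j}\in(0,1)$ for $j<M$ and $\lim_n\eta_{n,M}\in(0,1]$. The passage from (3.64) to (3.66) there requires $\limsup r_n<2\alpha_1$. Together these imply (R1).
- Claim 7 of [1] takes subsequential limits of $\kappa_n^i$ in $(0,1)$ and, through [1, Lemma 2.11], of $\zeta_n^i$ in $[\mu_i,1)$. This implies (R2).

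*Proof of Theorem 3.3.* By Lemma 2.2(a) and Remark 2.3, the sets $E$, $C$, $\Omega=GMEP(0,I-U,0,C)$ and $\Gamma$ are closed and convex.

If $s\ge0$ and $s\|A\|\le c$, the quadratic form of the self-adjoint operator $cI-sA$ takes values in $[0,c-s\bar\gamma]$ on the unit sphere. Hence, as in [7],

$$\|cI-sA\|\le c-s\bar\gamma.\tag{3.4}$$

For small $s>0$, the mapping $P_E(I+s(\gamma h-A))$ is therefore a $(1-s\beta)$-contraction of $E$. By (2.2), its fixed point is the unique $p\in E$ such that

$$\langle b,z-p\rangle\le0\quad\text{for all }z\in E,\qquad\text{where }b=\gamma h(p)-Ap.\tag{3.5}$$

Likewise, the same variational inequality over $\Gamma$ has a unique solution $\varrho$. By (2.2), $\varrho$ is the unique fixed point of $P_\Gamma(I+\gamma h-A)$. If $p\in\Omega$, then $p\in\Gamma\subset E$, and (3.5) forces $p=\varrho$. So it suffices to prove that $\chi_n\to p$ and $p\in\Omega$.

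Write

$$a_n=\|\chi_n-p\|^2,\qquad d_n=Dy_n-l_n,\qquad v_n^j=T_{n,j}t_n,\qquad v_n=v_n^M=K_nt_n,$$

$$e_n=\|w_n-\chi_n\|+\|t_n-u_n\|.$$

By (C3), $e_n\le\lambda_n+\sigma_n$ for large $n$, so $\sum e_n<+\infty$. By (C1) and (C2), we may discard finitely many indices and assume that $\omega_n\|A\|\le1-\rho_n$ and $\beta\omega_n<1$.

**Claim 1:** *The sequence $\{\chi_n\}$ is bounded, and there is a constant $c_0\ge0$ such that*

$$a_{n+1}\le(1-\beta\omega_n)a_n+2\omega_n\langle b,\chi_{n+1}-p\rangle+c_0e_n.\tag{3.6}$$

We have the descent estimates

$$\begin{aligned}
\|y_n-p\|^2&\le\|w_n-p\|^2-\Big(1-\frac{r_n}{2\alpha_1}\Big)\|w_n-y_n\|^2,\\
\|u_n-p\|^2&\le\|y_n-p\|^2-\delta(1-\delta\|D\|^2)\|d_n\|^2,\\
\|v_n^j-p\|^2&\le\|v_n^{j-1}-p\|^2-(1-\eta_{n,j})\|v_n^{j-1}-v_n^j\|^2\qquad(1\le j\le M).
\end{aligned}\tag{3.7}$$

The first is Lemma 2.2(b). So is the third, by Remark 2.3 with $Q=X=X_1$. For the second, Lemma 2.2(b) gives $\|D(y_n-p)-d_n\|\le\|D(y_n-p)\|$, that is, $2\langle D^*d_n,y_n-p\rangle\ge\|d_n\|^2$. Now expand $\|y_n-p-\delta D^*d_n\|^2$.

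By (3.7), the points $w_n,y_n,u_n,t_n,v_n^j$ all lie within distance $\|\chi_n-p\|+e_n$ of $p$. Also $\|K_n\chi_n-p\|\le\|\chi_n-p\|$, since $K_n$ is nonexpansive and fixes $p$. Rewrite (3.3) as

$$\chi_{n+1}-p-\omega_nb=\omega_n\gamma\big(h(K_n\chi_n)-h(p)\big)+\rho_n(\chi_n-p)+[(1-\rho_n)I-\omega_nA](v_n-p).$$

Then (3.4) gives

$$\|\chi_{n+1}-p-\omega_nb\|\le(1-\beta\omega_n)\|\chi_n-p\|+e_n.\tag{3.8}$$

Thus $\max\{\|\chi_n-p\|,\|b\|/\beta\}$ increases by at most $e_n$ at step $n$. So $\{\chi_n\}$ and all the sequences just listed are bounded. Squaring (3.8) gives (3.6) with $c_0=\sup_n(2\|\chi_n-p\|+e_n)$.

**Claim 2:** *For each $\varepsilon>0$ and all sufficiently large $n$,*

$$a_{n+1}\le(1-\beta\omega_n)a_n+\beta\omega_n\varepsilon+c_0e_n.\tag{3.9}$$

Suppose that (3.9) fails along a subsequence. We may assume that $\chi_n\rightharpoonup q$ along it, and all limits in this claim are taken along it. The failure of (3.9), together with (3.6), gives

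$$a_n-a_{n+1}\le\beta\omega_na_n\to0\qquad\text{and}\qquad2\langle b,\chi_{n+1}-p\rangle>\beta\varepsilon.\tag{3.10}$$

Let $R_n$ be the sum of the $M+2$ nonnegative terms subtracted in (3.7). Adding those estimates and using $e_n\to0$, we get $\|v_n-p\|^2\le a_n-R_n+o(1)$. Moreover, $\chi_{n+1}=\rho_n\chi_n+(1-\rho_n)v_n+O(\omega_n)$. Hence (2.1) yields

$$(1-\rho_n)\big(R_n+\rho_n\|\chi_n-v_n\|^2\big)\le a_n-a_{n+1}+o(1).$$

By (3.10) and (C2), $R_n\to0$ and $\chi_n-v_n\to0$. In particular, $d_n\to0$ and $\chi_{n+1}-\chi_n\to0$.

By (R1), the $M+1$ differences $w_n-y_n$ and $v_n^{j-1}-v_n^j$ tend to zero, with at most one exception. Their sum is

$$w_n-y_n+t_n-v_n=(w_n-\chi_n)+(\chi_n-v_n)+(t_n-u_n)-\delta D^*d_n\to0,$$

so there is no exception. Consequently $w_n$, $y_n$, $v_n^0,\dots,v_n^M$ and $\chi_{n+1}$ converge weakly to $q$, and $Dy_n\rightharpoonup Dq$.

Apply Lemma 2.2(c) to the steps $w_n\mapsto y_n$, $Dy_n\mapsto l_n$ and $v_n^{j-1}\mapsto v_n^j$. It gives $q\in E$. But (3.10) gives $2\langle b,q-p\rangle\ge\beta\varepsilon>0$, which contradicts (3.5).

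**Claim 3:** *$\chi_n\to p$.*

We iterate in the usual way (cf. [20]). By (3.9), for large $n$,

$$(a_{n+1}-\varepsilon)^+\le(1-\beta\omega_n)(a_n-\varepsilon)^++c_0e_n.$$

So for large $m$ and all $n\ge m$,

$$a_{n+1}\le\varepsilon+a_m\prod_{k=m}^n(1-\beta\omega_k)+c_0\sum_{k\ge m}e_k.$$

The product tends to zero by (C1). Letting $n\to\infty$, then $m\to\infty$, and then $\varepsilon\downarrow0$, we obtain $a_n\to0$.

**Claim 4:** *$p\in\Omega$.*

Since $\|u_n-p\|\le\|\chi_n-p\|+e_n$, we have $u_n\to p$. Put $x_n^0=u_n$ and, for $1\le i\le N$,

$$\bar x_n^i=P_{Q_1}\big(\zeta_n^ix_n^{i-1}+(1-\zeta_n^i)U_ix_n^{i-1}\big),\qquad x_n^i=U_i^nx_n^{i-1}=(1-\kappa_n^i)x_n^{i-1}+\kappa_n^i\bar x_n^i.$$

By (3.2) and (C3),

$$f_n:=\frac{u_n-t_n}{\sigma_n\varphi_n}=u_n-Uu_n+\frac{1-\sigma_n}{\sigma_n}(u_n-x_n^N)\to0.\tag{3.11}$$

As $\sigma_n\to0$ and $u_n-Uu_n$ is bounded, it follows that $x_n^N\to p$.

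Fix $z\in C$, which is possible because $\Gamma\subset C$. Abbreviate $\kappa=\kappa_n^i$ and $s=(1-\zeta_n^i)/(1-\mu_i)\in(0,1]$, so that $\theta_n^i=\kappa s$. Lemma 2.2(b), Remark 2.3 and (2.1) give

$$\begin{aligned}\|x_n^{i-1}-z\|^2-\|x_n^i-z\|^2&\ge\kappa(2-\kappa-s)\|x_n^{i-1}-\bar x_n^i\|^2\\&\ge\theta_n^i(1-\theta_n^i)\|x_n^{i-1}-\bar x_n^i\|^2.\end{aligned}\tag{3.12}$$

The last step uses $\kappa\ge\kappa s$ and $2-\kappa-s\ge1-\kappa s$.

The sum of the left sides over $i$ is $\|u_n-z\|^2-\|x_n^N-z\|^2$, which tends to zero. Along the subsequence in (R2) we therefore have $x_n^{i-1}-\bar x_n^i\to0$, and hence $x_n^i\to p$, for every $i$. Along the same subsequence, the step sizes $1-\zeta_n^i\ge(1-\mu_i)\theta_n^i$ stay away from zero. Lemma 2.2(c) and Remark 2.3 now give $p\in C$.

Finally, (3.12) gives $\|x_n^N-z\|\le\|u_n-z\|$, so $\langle u_n-x_n^N,u_n-z\rangle\ge0$. Taking the inner product of (3.11) with $u_n-z$, we obtain

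$$\langle u_n-Uu_n,u_n-z\rangle\le\langle f_n,u_n-z\rangle\to0.$$

Thus $\langle p-Up,p-z\rangle\le0$. Since $z\in C$ was arbitrary, $p\in\Omega$. □

**Corollary 3.5.** *Let $E\ne\emptyset$, and let $\{\chi_n\}$ be generated by Algorithm 3.1. Assume* (C1), (C2), (R1) *and $\sum\|t_n-u_n\|<+\infty$. Then $\{\chi_n\}$ converges strongly to the unique fixed point of $P_E(I+\gamma h-A)$.*

*Proof.* The construction of $p$ and Claims 1–3 use only these hypotheses. □

**Remark 3.6.**

1) The limit $p$ is determined by $E$, $h$, $\gamma$ and $A$ alone. Under the other hypotheses, (C3) can therefore hold only if this point already solves the hierarchical problem. Condition (C3) is a substantial assumption on the orbit, both here and in [1].

2) In [1], the mapping $P_\Gamma(I+\gamma h-A)$ is called a contraction. It need not be one: it equals $-2I$ when $\Gamma=H_1$, $h=0$ and $A=3I$. Its fixed point is nevertheless unique, as shown above.

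## 4. Application in compressed sensing

Let $D$ be a real $m\times d$ matrix, $\hat y\in\mathbb R^m$ an observation, $\epsilon\ge0$ a noise level and $R>0$. Put

$$B_1=\{x\in\mathbb R^d:\|x\|_1\le R\},\qquad B_2=\{y\in\mathbb R^m:\|y-\hat y\|_2\le\epsilon\},$$

and suppose that $B_1\cap D^{-1}(B_2)\ne\emptyset$.

Take $Q_1=H_1=\mathbb R^d$, $Q_2=H_2=\mathbb R^m$, $F_k=0$ and $g_k=0$, and let $\psi_k$ be the indicator function of $B_k$. Let $U=U_i=S_j=A=I$ and $h=0$. Choose $\gamma=\bar\gamma=r_n=\alpha_k=1$, $\nu=\eta_{n,j}=\kappa_n^i=\frac12$ and $\mu_i=\zeta_n^i=0$. With $w_n$ and $\delta$ as before, Algorithm 3.1 becomes a variant of Byrne's CQ method [21]:

$$y_n=P_{B_1}w_n,\qquad\chi_{n+1}=\rho_n\chi_n+(1-\rho_n-\omega_n)\big(y_n-\delta D^{\mathsf T}(I-P_{B_2})Dy_n\big).$$

Every step is defined, and (R1) and (R2) hold. Condition (C3) holds because $t_n=u_n$. Under (C1) and (C2), Theorem 3.3 gives convergence to the point of $B_1\cap D^{-1}(B_2)$ with least Euclidean norm.

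## 5. Examples

The following examples show that the statement printed in [1] needs further conditions. Scalar examples of the same kind are given for $W$-mappings in [17, Proposition 4.7].

Let $H_k=Q_k=\mathbb R$ and $M=N=2$. Unless stated otherwise, take

$$F_k=0,\quad\psi_k=0,\quad g_k=0,\quad D=A=U=U_i=S_j=I,\quad h\equiv1,$$

$$\alpha_k=2,\quad r_n=\gamma=\bar\gamma=1,\quad\nu=\delta=\rho_n=\varphi_n=\eta_{n,j}=\kappa_n^i=\tfrac12,\quad\tau_n=\mu_i=\zeta_n^i=0,$$

with $\omega_n=1/(n+2)$, $\sigma_n=2^{-n}$ and $\chi_1\in[0,1]$.

In each case below, $\Gamma=\{0\}$ and $K_nt_n=c_n\chi_n$, where $c_n\in[0,1]$ and $\sum(1-c_n)<+\infty$. Then

$$\chi_{n+1}=\omega_n+\Big(\tfrac12+\big(\tfrac12-\omega_n\big)c_n\Big)\chi_n\in[0,1],$$

and so

$$|\chi_{n+1}-1|\le(1-\omega_n)|\chi_n-1|+(1-c_n).$$

Iterating as in Claim 3 gives $\chi_n\to1\notin\Gamma$. Each difference $\chi_{n+1}-\chi_n$ is a nonconstant affine function of $\chi_1$. Hence, for all but countably many starting points, the stopping test $\chi_{n+1}=\chi_n$ of [1] is never met.

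**Example 5.1** (Condition (R1) cannot be deleted). Let $S_1=S_2=-I$. Then $t_n=u_n=\chi_n$, so (C3) holds, and

$$c_n=(1-2\eta_{n,1})(1-2\eta_{n,2}).$$

Take either $\eta_{n,1}=\eta_{n,2}=\sigma_n$ or $\eta_{n,1}=\eta_{n,2}=1$. Both choices satisfy the printed hypotheses of [1] and (R2), yet $\chi_n\to1$. The first choice violates only the lower bounds in (R1), and the second only its restriction on the upper limits.

**Example 5.2** (Condition (R2) cannot be deleted). Let $U_1=U_2=-I$. For both values of $i$, let $(\kappa_n^i,\zeta_n^i)$ be the same one of the pairs

$$(\sigma_n^2,\,0),\qquad(1-\sigma_n^2,\,0),\qquad(\tfrac12,\,1-\sigma_n^2).$$

With $\theta_n=\kappa_n^i(1-\zeta_n^i)$, we have $U_i^n=(1-2\theta_n)I$, $u_n=\chi_n$ and $t_n=c_n\chi_n$, where

$$1-c_n=2(1-\sigma_n)\theta_n(1-\theta_n)\le2\sigma_n^2.$$

Hence $|t_n-u_n|/(\sigma_n\varphi_n)\le4\sigma_n\to0$. The printed hypotheses of [1] and (R1) hold, yet $\chi_n\to1$.

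## 6. Conclusions

Under the nondegeneracy conditions (R1) and (R2), which the original proof also needs, the convergence theorem of Batra et al. follows from one forward–backward inequality and one scalar recursion. Condition (C3) is used twice: it makes the hierarchical step summable, and it places the norm limit in $\Omega$. The argument covers all $M$ and $N$ directly and needs no control of successive differences of the parameters.
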